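# Why the Covariance Floor Matters: The Adaptive Metropolis Algorithm Can Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Metropolis (AM) algorithm learns its proposal covariance from its own past samples. Its classical convergence theorems add a floor $\varepsilon I$ to this covariance. Vihola (2011) asked whether the covariance can collapse when the floor is removed, and gave partial results suggesting that it cannot. We prove that it can. For every dimension $d\ge3$, every proposal scale and every $\delta>0$, we construct a Hölder continuous, compactly supported density on which AM, started from an exact sample, converges to a single point with probability at least $1-\delta$. On this event, all eigenvalues of the learned covariance tend to zero at a polynomial rate. The same holds for $d=2$ with an unbounded density. We also change a Gaussian target inside an arbitrarily small ball so that collapse has positive probability from every initialization. In particular, the hypothesis $\varepsilon>0$ cannot be removed from the ergodic theorem of Haario, Saksman and Tamminen.

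## 1 Introduction

We consider the problem of estimating

$$\int_{\mathbb R^d}h(x)\,\pi(x)\,dx$$

when the density $\pi$ can be evaluated only up to a constant. Random-walk Metropolis solves this problem, but its efficiency depends on how well the proposal matches the shape of $\pi$. The Adaptive Metropolis algorithm of Haario et al. [2001] learns that shape during the run. It is the prototype of a sampler with a learned preconditioner.

> **Algorithm 1: Adaptive Metropolis**
>
> **Input:** $X_1,M_1\in\mathbb R^d$ with $\pi(X_1)>0$, a matrix $S_1\succ0$, and a floor $\varepsilon\ge0$.
>
> For $n=1,2,\dots$:
> 1. Draw $Y\sim N\big(X_n,\lambda_n^2(S_n+\varepsilon I)\big)$.
> 2. Set $X_{n+1}=Y$ with probability $\min\{1,\pi(Y)/\pi(X_n)\}$, and $X_{n+1}=X_n$ otherwise.
> 3. With $v_{n+1}=X_{n+1}-M_n$, set
> $$M_{n+1}=M_n+\frac{v_{n+1}}{n+1},\qquad S_{n+1}=\frac{nS_n+\omega_{n+1}v_{n+1}v_{n+1}^\top}{n+1}.$$

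To cover the usual versions of the algorithm, we allow any deterministic $\omega_n\in[1/2,1]$ and any deterministic positive scales $\lambda_n=\lambda+O(1/n)$ with $\lambda>0$. The choice $\omega_n=1-1/n$ is the empirical covariance recursion. The choice $\omega_n=1$ is the recursion of Vihola [2011] with the original weights $1/n$. The customary scale is $\lambda=2.38/\sqrt d$.

Haario et al. proved that, if $\varepsilon>0$ and $\pi$ is bounded with bounded support, then the averages of every bounded measurable $h$ converge almost surely to the correct integral. The floor is inconvenient. It destroys affine equivariance, and a good value depends on the covariance that the algorithm is supposed to learn.

Vihola [2011] therefore studied $\varepsilon=0$. He excluded collapse in dimension one when $\log\pi$ is uniformly continuous, and proved a strong law for the Laplace density. He read these results as evidence that the algorithm stabilizes itself more generally. They leave the following question open.

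> *Can the learned covariance collapse without the floor? Can this happen on a target for which every positive floor gives a correct sampler?*

We answer both parts affirmatively.

### 1.1 Our Contributions

- **Collapse with high probability (Theorem 1).** For $d\ge3$ we construct a Hölder continuous, compactly supported target on which $X_n\to0$ and $S_n\to0$ with probability at least $1-\delta$, although $X_1\sim\pi$. For $d=2$ we obtain the same conclusion with an unbounded density.

- **Collapse from every initialization (Theorem 2).** Any smooth positive density can be modified inside an arbitrarily small ball so that collapse has positive probability. One modified target works for all initial states and all proposal scales.

- **A one-way transition toward lower mass (Proposition 1).** We show that the covariance update can carry the chain from a heavy region into a much lighter one and prevent its return. The failure probability is small enough for this transition to be repeated forever.

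### 1.2 Preliminaries

From now on $d\ge2$ and $\varepsilon=0$. The algorithm does not change when $\pi$ is multiplied by a constant, and it commutes with invertible affine maps. We work with the accumulator $A_n=nS_n$, which satisfies

$$A_n=A_{n-1}+\omega_nv_nv_n^\top,\qquad nM_n=(n-1)M_{n-1}+X_n.\tag{1}$$

The construction uses the exponents

$$\gamma=\frac1{50},\qquad \eta=\frac{\gamma}{3(d+2)},\qquad \chi=1+\frac2d+\gamma,\qquad \theta=\frac{2\chi}{d+2},\qquad \alpha=\frac\gamma\chi.$$

Note that $2/d<\theta\le1.01$.

**Definition 1 (Collapse).** A run *collapses* if $|X_n|^2\le n^{-\alpha+o(1)}$ and every eigenvalue of $S_n$ is $n^{-\alpha+o(1)}$.

The empirical measure of a collapsing run converges weakly to the point mass at $0$.

## 2 One-Way Transitions and the Failure of Adaptive Metropolis

With a fixed proposal, detailed balance makes the return from a light region faster than the passage into it. AM can change the proposal between the two trips.

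Suppose the chain leaves a tiny heavy box and quickly travels $g$ standard deviations along a corridor. While it rests at the far end, its proposal stretches by a factor $g$ along the corridor. The heavy box is now $g$ times harder to hit. The other directions keep contracting, so a small sideways offset soon puts the box out of range. We build an infinite staircase of such transitions, cycling through the coordinate directions.

**Scales.** Let $m=m(d)$ be a large integer, specified below. Let $e_1,e_2,\dots$ cycle through the $d$ coordinate vectors, and put

$$U_k=16^k,\qquad g_k=U_k^m,\qquad J_k=I+(g_k^2-1)e_ke_k^\top.$$

Starting from $t_1=\rho_1=1$ and $D_1=I$, define

$$t_{k+1}=g_k^\theta t_k,\qquad D_{k+1}=J_kD_k,\qquad \rho_{k+1}=g_k^{\chi-2+13\gamma}\rho_k.$$

These are the intended time, accumulator and target height at the start of stage $k$. Within stage $k$ we omit the index, and a prime denotes stage $k+1$.

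All estimates are for sufficiently large $k$. Constants $c,C$ may depend on $d$ and $(\lambda_n)$. We write $a\lesssim b$ if $a\le U^Kb$ for an exponent $K$ depending only on $d$, and $a\approx b$ if this holds in both directions. Only finitely many such exponents occur. We choose $m$ so large that $U^K\le g^{\eta/4}$ for all of them.

A quantity is *negligible* if it is $o(g^{-K})$ for every $K$. Since $\log t=\Theta(\log^2g)$, both $1/t$ and $t^C\exp(-g^c)$ are negligible.

**Stage units.** In stage $k$ we measure a displacement $x$ as $(D/t)^{-1/2}x$ and a time $n$ as $s=n/t$. For a box on which the target is constant, we use three terms:

- its *size* is $t$ times its volume in these coordinates;
- its *height* is the value of the target divided by $\rho$;
- its *weight* is its size times its height.

Passing from the units of stage $k+1$ to those of stage $k$ multiplies displacements, sizes, heights and weights by, respectively,

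$$g^{-\theta/2}J^{1/2},\qquad g^{1-\chi},\qquad g^{\chi-2+13\gamma},\qquad g^{13\gamma-1}.\tag{2}$$

**The staircase.** Set $r=g^{-10}$, $p=g^{-40d}$ and $b_0=g^{-\eta}e'$. For $j=1,2$ set

$$z_j=g^{j(1/d+\gamma)},\qquad s_j=z_j^{2/(d+2)},\qquad b_j=g^{1-\eta}s_j^{-1/2}e.$$

Each stage consists of seven closed axis-parallel boxes $H,P,Q,F_1,F_2,T_0,T_1$, in this order. We also write $T_2$ for the first box $H'$ of the next stage. The corridor $Q$ has length $g$ along $e$ and width $r$ in the other directions. Every other box is a cube in the units of its own stage.

The lower corner of each box is the upper corner of its predecessor plus the gap in Table 1. Consequently, every point of an earlier box is coordinatewise at most every point of a later box.

**Table 1.** The boxes in stage units. The size, height and weight in the last row follow from (2).

| Box | Size | Height | Weight | Gap |
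|---|---|---|---|---|
| $H$ | $g^{1-\gamma}$ | $1$ | $g^{1-\gamma}$ | set in the previous stage |
| $P$ | $tp$ | $1/(tp)$ | $1$ | $re$ |
| $Q$ | $tgr^{d-1}$ | $g/(t^2pr^{d-1})$ | $g^2/(tp)$ | $re$ |
| $F_1$ | $tpg^\gamma$ | $g^{12\gamma-1}/(tp)$ | $g^{13\gamma-1}$ | $re$ |
| $F_2$ | $g^{2-5\gamma}$ | $g^{13\gamma-2}$ | $g^{8\gamma}$ | $re$ |
| $T_0$ | $g^{1+\gamma}$ | $g^{9\gamma-1}$ | $g^{10\gamma}$ | $b_0$ |
| $T_1$ | $g/z_1$ | $g^{11\gamma-1}z_1$ | $g^{11\gamma}$ | $b_1$ |
| $T_2=H'$ | $(g'/g)^{1-\gamma}\,g/z_2$ | $g^{12\gamma-1}z_2$ | $\approx g^{12\gamma}$ | $b_2$ |

The heights increase in the order $Q,F_1,P,F_2,T_0,T_1,T_2$, and $H$ is higher than $P$. The box $P'$ has weight $g^{13\gamma-1}$. The weights of $Q$ and $Q'$ are negligible.

We use all stages $k\ge k_0$, for a large $k_0$. Let $f_0$ take the prescribed values on the boxes and vanish elsewhere.

**Lemma 1 (Geometry of the staircase).**

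1. The diagonal entries of $D_k/t_k$ are $t_k^{-\alpha+o(1)}$. The boxes converge to a point, which we place at the origin. The boxes of stages at least $k$ lie within distance $t_k^{-\alpha/2+o(1)}$ of it.
2. The boxes after $H$ have total weight $\lesssim g^{13\gamma}$. In particular, $f_0$ is integrable.
3. On the boxes of stage $k$ we have $f_0\ge t_k^{-C}$. If $d\ge3$, we also have $f_0\le t_k^{-c}$ there.
4. In stage units, the gap before $H$ has length at least $g^\eta$ along $e_{k-1}$. The corridor $Q'$ has length at least $g^{0.4}$ along $e'$, and $|b_1|\ge g^{0.8}$.

*Proof.* See Appendix A.1.

Write $\tilde X_n$ and $\tilde M_n$ for positions in stage coordinates, measured from the lower corner of $H$. Put $\tilde A_n=D^{-1/2}A_nD^{-1/2}$. The learned covariance in stage coordinates is then $\tilde S_n=\tilde A_n/s$.

**Definition 2.** The algorithm is *$k$-ready* at time $\tau$ if

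$$X_\tau\in P,\qquad U^{-1}\le\tau/t\le U,\qquad U^{-1}I\preceq\tilde A_\tau\preceq UI,\qquad |\tilde M_\tau|\le U^{-2}.$$

**Proposition 1 (One-way transition).** Run Algorithm 1 on $f_0$, and let $k$ be sufficiently large. From any $k$-ready state, with probability at least $1-C/U$, the chain follows the itinerary

$$P\to Q\to F_1\to F_2\to T_0\to T_1\to T_2\to P'\tag{3}$$

within the time limits (4) below, and is $(k+1)$-ready when it enters $P'$.

*Proof sketch.* The corridor is crossed before the covariance changes appreciably. The boxes $F_1$ and $F_2$ hold the chain at the far end while the covariance stretches. The gap $b_0$ then cuts off the earlier boxes sideways. The gaps $b_1$ and $b_2$ cut them off along $e$, which keeps them out of range when the next stage stretches $e'$. The full proof is in Appendix A.4.

## 3 Related Work

**Table 2.** Results on the stability of AM.

| Work | Safeguard | Target | Conclusion |
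|---|---|---|---|
| Haario et al. [2001] | floor | bounded density, bounded support | strong law |
| Saksman and Vihola [2010] | floor | super-exponential tails, regular contours | strong law |
| Vihola [2011] | fixed proposal component | super-exponential tails, regular contours | strong law |
| Vihola [2011] | none | $d=1$, uniformly continuous $\log\pi$ | no collapse |
| Vihola [2011] | none | $d=1$, Laplace | strong law |
| **This work** | none | $d\ge3$, Hölder continuous, compact support | **collapse** |
| **This work** | none | $d=2$, unbounded density, compact support | **collapse** |

**Convergence of adaptive samplers.** General convergence theorems rely on reprojection, containment or explicit eigenvalue bounds [Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Laitinen and Vihola, 2024]. Hird et al. [2026] analyze samplers that learn a preconditioner and then freeze it. Tan and Chen [2026] control covariance degeneracy in ensemble Langevin dynamics for regular potentials.

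**Failures of adaptation.** Diminishing adaptation alone does not imply ergodicity [Bai et al., 2011]. Łatuszyński et al. [2013] give an adaptive Gibbs sampler that escapes along a staircase with positive probability, the closest precedent we know for the shape of our example. In those examples the adaptation rule is designed to fail. Here the rule is the standard one, and only the target is chosen.

**Techniques.** Inflating a second-moment accumulator in order to stall an algorithm is used in lower bounds for AdaGrad by Chezhegov et al. [2025] and, along a single coordinate, by Mazumder et al. [2026]. Our corridor estimate combines the energy method for reversible chains [Doyle and Snell, 1984] with a path argument [Diaconis and Stroock, 1991].

## 4 New Collapse Theorems

Along the intended itinerary, the covariance can be bounded deterministically. These bounds control the probability of the first departure from that itinerary. After establishing them, we smooth the target and join the stages.

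### 4.1 Pathwise Control of the Covariance

Suppose the algorithm is $k$-ready at time $\tau$. Let $\sigma_Q,\sigma,\sigma_F,\sigma_0,\sigma_1,\sigma_2,\tau'$ be the subsequent entrance times into $Q,F_1,F_2,T_0,T_1,T_2,P'$. The path is *on schedule* at time $n$ if it has followed (3) so far and has not yet violated any of

$$\begin{gathered}
\sigma_Q-\tau\le tg^{\gamma/2-1},\qquad \sigma-\sigma_Q\le g/p,\qquad \sigma_F-\sigma\le tg^{11\gamma-2},\qquad \sigma_0-\sigma\le tg^{-\gamma},\\
\sigma_1\ge2\sigma,\qquad \sigma_j\le U^2s_jt\quad(j=1,2),\qquad t'/U'\le\tau'\le U't'.
\end{gathered}\tag{4}$$

On schedule we have $\tau<\sigma\le2\tau$ and $\sigma_0<2\sigma$, and the stage lasts at most $tg^2$ steps. Put $\psi_n=0$ for $n<\sigma$, and otherwise

$$\psi_n=\frac1t\sum_{i=\sigma}^n\Big(\frac{\sigma-1}{i-1}\Big)^2\approx\min\Big\{1,\frac{n-\sigma+1}t\Big\}.$$

**Lemma 2 (Pathwise covariance bounds).** If the path is on schedule at time $n\in[\tau,\tau']$, then

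$$\frac1{2U}I+\frac{g^2\psi_n}8ee^\top\preceq\tilde A_n\preceq2UI+3g^2\psi_nee^\top.\tag{5}$$

If also $n\ge2\sigma$, then $J/(16U)\preceq\tilde A_n\preceq8UJ$. If the path is on schedule at $\tau'$, it is $(k+1)$-ready at that time.

*Proof.* See Appendix A.2.

### 4.2 Transition Probabilities

Let $q_n$ be the density of $N(0,\lambda_n^2\tilde S_n)$. From a point $x$ of height $a$, the probability of moving into another box $B$ in one step is

$$\frac1t\min\Big\{\operatorname{size}(B),\frac{\operatorname{weight}(B)}a\Big\}\cdot\frac1{|B|}\int_Bq_n(y-x)\,dy.\tag{6}$$

Call the minimum in (6) the *rate* into $B$, and call $q_n(0)/t$ the *exposure* of step $n$. The probability (6) is at most rate times exposure. It is at least $c$ times that product when $B$ is *near*, meaning that $(y-x)^\top\tilde S_n^{-1}(y-x)\le1$ for all $y\in B$.

A set is *far* if, along some coordinate, its distance from $x$ is $\gtrsim g^{\eta/2}$ times the proposal's standard deviation. By the Gaussian tail bound, the probability of proposing a point in a far set is negligible, even when summed over a whole stage.

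On schedule, (5) gives $q_n(0)\approx s^{d/2}(1+g^2\psi_n)^{-1/2}$. Summing this estimate yields

$$\text{exposure of }[\sigma,\sigma+\Delta t]\lesssim\frac{\sqrt\Delta}g\qquad(g^{-2}\le\Delta\le1),\tag{7}$$

$$\text{exposure of }[\sigma,st]\lesssim\frac{s^{1+d/2}}g\qquad(s\ge1).\tag{8}$$

Each step of the interval in (7) has exposure $\gtrsim1/(tg\sqrt\Delta)$.

The proposal's standard deviation is $\lesssim s^{-1/2}$ along every coordinate other than $e$. Along $e$ it is $\lesssim\sqrt{(1+g^2\psi_n)/s}$.

For $n\le2\sigma$, the marginal density of the $d-1$ coordinates other than $e$ is $\lesssim1$. Therefore

$$\int_Qq_n(y-x)\,dy\lesssim r^{d-1}\quad\text{for every }x.\tag{9}$$

For $n<\sigma$ we have $q_n\gtrsim1$ on a centered ball of radius $\gtrsim1$. So the reverse bound in (9) also holds when $n<\sigma$ and $x\in P\cup F_1$.

These estimates handle every transition except the passage through $Q$.

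**Lemma 3 (Crossing the corridor).** Suppose the path is on schedule at time $n$ and $X_n\in P$. Condition on this history and on $X_{n+1}\in Q$. Except with probability $\lesssim g^{-\gamma/2}$, the chain leaves $Q$ within $g/p$ further steps, and does so by entering $F_1$.

*Proof.* See Appendix A.3.

### 4.3 Smoothing the Target

The *core* of a box $B$ of stage $k$ is the concentric box scaled by $1-t_k^{-2}$. The rest of $B$ is its *rim*. Choose a smooth function $\beta_B:\mathbb R^d\to[0,1]$ that is supported in $B$, equals $1$ on the core, and has Lipschitz constant at most $t_k^C$.

Let $\varphi\ge0$ be integrable, with $\varphi(x)\le\exp(-1/|x|)$ near the origin. Define

$$f=\sum_Bf_0\beta_B+\varphi\Big(1-\sum_B\beta_B\Big).\tag{10}$$

For this target, readiness also requires $X_\tau$ to lie in the core of $P$.

**Lemma 4 (Joining the stages).** Run Algorithm 1 on $f$. For all sufficiently large $k$, a run from any $k$-ready state collapses with probability at least $1-C/U_k$.

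*Proof.* See Appendix A.5.

It remains to reach a ready state, which gives the two main results.

**Theorem 1 (Collapse from an exact sample).** Fix $d\ge2$, the sequences $(\lambda_n)$ and $(\omega_n)$, a matrix $S_1\succ0$, and $\delta\in(0,1)$. There is a compactly supported probability density $\pi$ with the following properties.

1. It is $C^\infty$ on $\mathbb R^d\setminus\{0\}$. If $d\ge3$, it is Hölder continuous on $\mathbb R^d$, and hence bounded.
2. Algorithm 1 with $\varepsilon=0$ and $M_1=X_1\sim\pi$ collapses with probability at least $1-\delta$.

**Theorem 2 (Collapse from every initialization).** Let $d\ge2$, and let $\mathcal B$ be a closed ball of positive radius centered at $0$. Let $\pi_0$ be a probability density that is smooth and positive on a neighborhood of $\mathcal B$. There is a probability density $\pi$ with the following properties.

1. It equals $\pi_0$ outside $\mathcal B$. It is smooth and positive on that neighborhood, except at $0$. If $d\ge3$, it is continuous at $0$.
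2. For all admissible $(\lambda_n)$ and $(\omega_n)$ and every initial state, Algorithm 1 with $\varepsilon=0$ collapses with positive probability.

*Proofs.* See Appendices A.6 and A.7.

**Remark 1.** The version in Haario et al. [2001] begins with a period of fixed Gaussian proposals and then uses the unbiased sample covariance. After that period it is Algorithm 1 with $\omega_n=1-1/n$ and $\lambda_n^2=\lambda^2n/(n-1)$. The proof of Theorem 2 covers this version whenever the initial period supplies at least $d+1$ points. Taking $d\ge3$ and $\pi_0$ bounded with compact support gives a target to which their theorem applies for every $\varepsilon>0$, and for which its conclusion fails at $\varepsilon=0$.

## 5 Discussion and Conclusion

Theorems 1 and 2 show that AM can collapse without the covariance floor, at every proposal scale. Neither continuity, compact support nor an exact initial sample prevents it.

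The exponents explain why the construction distinguishes $d=2$ from $d\ge3$. Ignoring $\gamma$, a stage reduces the mass of the holding box $H$ by a factor $g$. It also multiplies one direction of the accumulator by $g^2$, so time must grow by $g^{2/d}$ per stage to keep the covariance bounded. The volume of the holding box then falls by $g^{2/d}$, and its height changes by $g^{2/d-1}$. This exponent is negative exactly when $d\ge3$.

We do not settle the case of bounded densities in dimension two, or of general densities in dimension one. Our targets are irregular near one point, and their time scales are very long. The results therefore do not predict failure on targets such as an unmodified Gaussian. They show that a convergence theorem without a safeguard needs stronger assumptions than the original theorem with a floor.

## References

- C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16:1462–1505, 2006.
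- Y. Bai, G. O. Roberts and J. S. Rosenthal. On the containment condition for adaptive Markov chain Monte Carlo algorithms. *Adv. Appl. Stat.* 21:1–54, 2011.
- S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.
- P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1:36–61, 1991.
- P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.
- H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli* 7:223–242, 2001.
- M. Hird, F. Maire and J. Negrea. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.
- P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.
- K. Łatuszyński, G. O. Roberts and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.* 23:66–98, 2013.
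- A. Mazumder, A. Mohd, H. Rawat, A. Roy, M. Baranwal and P. Rathore. Why clipping matters in AdaGrad? Toward a high-probability theory under generalized smoothness. arXiv:2609.30276, 2026.
- G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44:458–475, 2007.
- E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.* 20:2178–2203, 2010.
- H. Y. Tan and Y. Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326, 2026.
- M. Vihola. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.* 16:45–75, 2011.

## A Proofs

### A.1 Proof of Lemma 1

**Part 1.** The recursions give

$$\log_{16}t_k=\tfrac12\theta mk^2+O(k),\qquad \log_{16}(D_k)_{ii}=mk^2/d+O(k).$$

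Since $2/(\theta d)=1-\alpha$, the entries of $D_k/t_k$ are $t_k^{-\alpha+o(1)}$. Stage $k$ has diameter $O(g_k)$ in its own units, and $g_k=t_k^{o(1)}$. Summing the diameters proves the remaining claims.

**Part 2.** The boxes $P,\dots,T_1$ have total weight $O(g^{11\gamma})$. A later stage $j$ has total weight at most $g_j$ in its own units. By (2), the later stages contribute at most

$$\sum_{j>k}g_j\prod_{i=k}^{j-1}g_i^{13\gamma-1}\lesssim g^{13\gamma}.$$

**Part 3.** The seven heights of a stage lie between $t^{-2}$ and $1$. Also $\rho_k=t_k^{(2/d-1+14\gamma)/\theta}$, and this exponent is negative when $d\ge3$.

**Part 4.** We have $(g^\theta/s_2)^{1+d/2}=g^\chi/z_2=g^{1-\gamma}$. By (2), the length of $b_2$ in the units of stage $k+1$ is therefore

$$g^{-\eta}(g^\theta/s_2)^{1/2}=g^{(1-\gamma)/(d+2)-\eta}\ge(g')^\eta.$$

Since $e'\ne e$, the length of $Q'$ in the units of stage $k$ is $g'g^{-\theta/2}\ge g^{0.4}$. Finally, $s_1\le g^{0.26}$ gives $|b_1|\ge g^{0.8}$. ∎

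### A.2 Proof of Lemma 2

By (1), $\tilde A_n=\tilde A_\tau+t^{-1}\sum_{\tau<i\le n}\omega_i\tilde v_i\tilde v_i^\top$, where $\tilde v_i=\tilde X_i-\tilde M_{i-1}$.

**Step 1: before $\sigma$.** The chain spends at most $tg^{\gamma/2-1}$ steps in $P$, where $|\tilde X_i|=O(r)$. It then spends at most $g/p$ steps in $Q$, where $|\tilde X_i|\le2g$. The effect of the steps in $Q$ on $\tilde M$ and $\tilde A$ is at most a power of $g$ divided by $t$, which is negligible. Hence, for $n<\sigma$,

$$|\tilde M_n|\le2U^{-2},\qquad 0\preceq\tilde A_n-\tilde A_\tau\preceq U^{-2}I.$$

This proves (5) for these times.

**Step 2: from $\sigma$ onward.** For $\sigma\le i\le\tau'$,

$$\tilde X_i=ge+\sum_{j:\,\sigma_j\le i}b_j+O(g^{-9}).$$

By (1), we also have

$$(i-1)\tilde v_i=(\sigma-1)(\tilde X_i-\tilde M_{\sigma-1})+\sum_{l=\sigma}^{i-1}(\tilde X_i-\tilde X_l).$$

Combining these identities gives

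$$\tilde v_i=\frac{\sigma-1}{i-1}ge+w_i,\qquad
w_i=-\frac{\sigma-1}{i-1}\tilde M_{\sigma-1}+\sum_{j:\,\sigma_j\le i}\frac{\sigma_j-1}{i-1}b_j+O(g^{-9}).\tag{11}$$

For every integer $l\ge2$, the sum $\sum_{i\ge l}((l-1)/(i-1))^2$ is at most $l$. Its part up to $i=2l$ is at least $(l-1)/2$. In particular,

$$1/(2U)\le\psi_n\le2U\qquad(n\ge2\sigma).\tag{12}$$

The vector $w_i$ is a sum of at most five terms, so $w_iw_i^\top$ is at most five times the sum of their outer products. After summing over $i$ and dividing by $t$, these outer products are bounded as follows:

- the mean term by $8U^{-3}I$;
- the term with $b_0$ by $4Ug^{-2\eta}I$;
- the last term by $O(g^{-16})I$;
- each term with $b_1$ or $b_2$ by $U^2g^{2-2\eta}ee^\top$.

The terms with $b_1$ and $b_2$ are absent before time $2\sigma$. With (12), we obtain

$$\frac1t\sum_{i=\sigma}^nw_iw_i^\top\preceq U^{-2}I+\frac{g^2\psi_n}8ee^\top.$$

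Now (5) follows from $\omega_i\in[1/2,1]$ and the inequalities

$$\tfrac12aa^\top-ww^\top\preceq(a+w)(a+w)^\top\preceq2aa^\top+2ww^\top.$$

Substituting (12) into (5) gives $J/(16U)\preceq\tilde A_n\preceq8UJ$ for $n\ge2\sigma$.

**Step 3: readiness.** The accumulator in the next units is $J^{-1/2}\tilde A_{\tau'}J^{-1/2}$, and $U'=16U$. It therefore satisfies Definition 2. The conditions on time and position are part of the schedule.

For the mean, $X_{\tau'}-M_{\tau'}=(1-1/\tau')v_{\tau'}$. By (2), (4) and (11), the length of this vector in the next units is

$$\lesssim g^{-\theta/2}\big(1+g^{-\eta}s_2^{1/2}\big)+g^{-8}\lesssim g^{-\eta}.$$

In those units $X_{\tau'}$ has length $O(r')$. The mean therefore has length at most $(U')^{-2}$. ∎

### A.3 Proof of Lemma 3

**Step 1: freezing the proposal.** Put $q=q_n$. During at most $g/p$ steps in $Q$, the relative change of the proposal covariance is at most a power of $g$ divided by $t$. By Pinsker's inequality for Gaussian laws, the chain can be coupled with one that always uses $q$, with negligible probability of disagreement during these steps.

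By Lemma 1(4), all boxes other than $H,P,Q,F_1,F_2,T_0$ are far. We may therefore let the frozen chain reject proposals into them. Proposals into the six remaining boxes are always accepted, because $Q$ has the lowest height. For $x\in Q$ set

$$\kappa_+(x)=\int_{F_1}q(y-x)\,dy,\qquad \kappa_-(x)=\int_{H\cup P\cup F_2\cup T_0}q(y-x)\,dy.$$

The first domain has volume $pg^\gamma$, and the second has volume at most $2p$. By symmetry of $q$, and by (9) and its reverse bound,

$$\int_Q\kappa_+\approx pg^\gamma r^{d-1},\qquad \int_Q\kappa_-\lesssim pr^{d-1}.\tag{13}$$

**Step 2: an energy estimate.** Let $N$ be the number of steps the frozen chain takes to leave $Q$, and let $\zeta=p/g$. Define

$$u(x)=1-\mathbb E_x\big[(1+\zeta)^{-N}\mathbf 1\{\text{exit into }F_1\}\big].$$

The probability that the chain exits elsewhere or that $N>1/\zeta$ is at most $2u(x)$. Conditioning on the first step gives

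$$\int_Qq(y-x)\big(u(x)-u(y)\big)\,dy+\kappa_+(x)u(x)=\big(\zeta+\kappa_-(x)\big)\big(1-u(x)\big).$$

Multiply by $u(x)$ and integrate over $Q$. Writing $\mathcal E(u)=\frac12\iint_{Q^2}q(y-x)(u(x)-u(y))^2\,dx\,dy$, we get

$$\mathcal E(u)+\int_Q\kappa_+u^2\le\int_Q(\zeta+\kappa_-)\lesssim pr^{d-1}.\tag{14}$$

Let $\mu_+$ be the probability measure on $Q$ with density proportional to $\kappa_+$. By (13), (14) and Cauchy–Schwarz, $\mu_+(u)\lesssim g^{-\gamma/2}$.

**Step 3: transfer to the entrance.** Cut $Q$ into $L=g^{11}$ consecutive cubes of side $r$. We have $q(y-x)\gtrsim1$ when $x$ and $y$ lie in the same cube or in adjacent cubes.

Join independent uniform points of any two cubes through independent uniform points of the intermediate cubes. By Cauchy–Schwarz, the expected squared difference of their $u$-values is $\lesssim Lr^{-2d}\mathcal E(u)$. Hence, under the uniform law on $Q$,

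$$\operatorname{Var}(u)\lesssim g^{11+20d}p\le g^{-29}.$$

The conditional law $\mu$ of the entrance point has density proportional to $q(\cdot-\tilde X_n)$ on $Q$. By the reverse bound in (9) and by (13), both $\mu$ and $\mu_+$ have density $\lesssim g$ with respect to the uniform law. Thus $|\mu(u)-\mu_+(u)|\lesssim g^{-13}$, and so $\mu(u)\lesssim g^{-\gamma/2}$. ∎

### A.4 Proof of Proposition 1

The first failure of the schedule is a wrong move, an early arrival or a missed deadline. Until it occurs, the estimates of Sections 4.1 and 4.2 hold.

We bound wrong moves and early arrivals by summing their conditional probabilities. For a deadline, suppose the conditional probabilities of the required move have lower bounds that sum to $\Lambda$. The probability of waiting through all of those steps is then at most $\exp(-\Lambda)$.

**Step 0: only ten boxes matter.** The standard deviations along $e_{k-1}$ and $e'$ are $\lesssim1$ throughout the stage, since both directions differ from $e$. By Lemma 1(4) and the coordinatewise ordering, the union of the boxes before $H$ is far. So is the union of the boxes after $Q'$. Only

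$$H,\ P,\ Q,\ F_1,\ F_2,\ T_0,\ T_1,\ T_2,\ P',\ Q'$$

remain to be considered.

**Step 1: from $P$.** The boxes after $Q$ are far. The exposure until the deadline is $\lesssim g^{\gamma/2-1}$, so the probability of entering $H$ is $\lesssim g^{-\gamma/2}$.

The height ratio of $Q$ to $P$ is $g/(tr^{d-1})$. By the reverse bound in (9), each step enters $Q$ with probability $\gtrsim g/t$. Hence $\Lambda\gtrsim g^{\gamma/2}$.

**Step 2: from $Q$.** By Lemma 3, the failure probability is $\lesssim g^{-\gamma/2}$.

**Step 3: from $F_1$.** Use (7) with $\Delta=g^{11\gamma-2}$. The standard deviation along $e$ is $\lesssim g^{11\gamma/2}$, so $H$, $P$ and all boxes after $T_0$ are far. The probability of entering $T_0$ is

$$\lesssim g^{1+\gamma}g^{11\gamma/2-2}\le g^{-\gamma/2}.$$

By (9) and Table 1, each step returns to $Q$ with probability $\lesssim g^{2-12\gamma}/t$. Over $\Delta t$ steps this sums to $\lesssim g^{-\gamma}$.

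The box $F_2$ is near and has rate $g^{2-5\gamma}$. Hence $\Lambda\gtrsim g^{2-5\gamma}\sqrt\Delta/g=g^{\gamma/2}$.

**Step 4: from $F_2$.** Use (7) with $\Delta=g^{-\gamma}$. The exposure is $\lesssim g^{-1-\gamma/2}$. The standard deviation along $e$ is $\lesssim g^{1-\gamma/2}$, so $P$ is far.

The boxes $H,T_1,T_2$ have size $\lesssim g$. The boxes $Q,F_1,P',Q'$ have weight at most $g^{13\gamma-1}$, and the current height is $g^{13\gamma-2}$. All of these boxes therefore have rate $\lesssim g$. A wrong move has probability $\lesssim g^{-\gamma/2}$.

The box $T_0$ is near, because $|b_0|=g^{-\eta}$, and its rate is $g^{1+\gamma}$. The chain has reached $F_2$ before the second half of $[\sigma,\sigma+\Delta t]$ begins. That half gives $\Lambda\gtrsim g^{\gamma/2}$.

**Step 5: no backward move from $T_0,T_1,T_2$.** We use the identity $3\eta(1+d/2)=\gamma/2$.

First consider moves into $H,P,Q,F_1,F_2$. The current height is at least $g^{9\gamma-1}$. The box $H$ has size $g^{1-\gamma}$, and the other four have weight at most $g^{8\gamma}$. Their total rate is thus $\lesssim g^{1-\gamma}$.

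By (8), the exposure up to $s=g^{3\eta}$ is $\lesssim g^{\gamma/2-1}$. These moves therefore have probability $\lesssim g^{-\gamma/2}$ up to that time. Afterwards the standard deviation along $e'$ is $\lesssim g^{-3\eta/2}$, and the gap $b_0$ makes all five boxes far.

Next consider moves from $T_j$, for $j\in\{1,2\}$, into an earlier $T_i$. Their total rate is $\lesssim g^{1-\gamma}/z_j$. The exposure up to $s=s_jg^{3\eta}$ is $\lesssim z_jg^{\gamma/2-1}$, which again gives probability $\lesssim g^{-\gamma/2}$. Afterwards the standard deviation along $e$ is $\lesssim g^{-\eta/2}|b_j|$, so those boxes are far.

**Step 6: forward moves from $T_{j-1}$, for $j=1,2$.** By (8), the exposure until the deadline $U^2s_jt$ is $\lesssim z_j/g$. Three events must be excluded.

- A move from $T_0$ directly to $T_2$ has probability $\lesssim z_1/z_2\le g^{-\gamma}$.
- A move into $P'\cup Q'$ has probability $\lesssim g^{4\gamma-1}z_1\le g^{-0.4}$, by the weight bound in (6).
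- An arrival in $T_1$ before time $2\sigma$ has probability $\lesssim1/z_1\le g^{-\gamma}$.

During $[U^2s_jt/2,\,U^2s_jt]$ the box $T_j$ is near, since $s|b_j|^2/g^2\lesssim g^{-2\eta}$. Its rate is at least $g/z_j$. Lemma 2 gives $\det\tilde A_n\le(8U)^dg^2$, so the lower bounds on exposure over this interval sum to at least $cU^{2+d/2}z_j/g$. Hence $\Lambda\ge cU^2$.

**Step 7: from $T_2=H'$ to $P'$.** A move into $Q'$ has negligible probability, because its weight is negligible. For the move into $P'$, use the units of stage $k+1$. The box $P'$ is near and has rate exactly $1$. By Lemma 2, the accumulator lies between $I/U'$ and $U'I$. The probability of this move at time $n\le U't'$ thus lies between

$$\frac c{t'}\Big(\frac n{U't'}\Big)^{d/2}\quad\text{and}\quad\frac C{t'}\Big(\frac{U'n}{t'}\Big)^{d/2}.$$

Summing the upper bound shows that arrival before $t'/U'$ has probability at most $C/U'$. Summing the lower bound over $[U't'/2,\,U't']$ gives $\Lambda\ge cU'$.

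By the choice of $m$, the failure probabilities of all the steps add up to at most $C/U$. Lemma 2 gives readiness at $\tau'$. ∎

### A.5 Proof of Lemma 4

Run the chains for $f_0$ and $f$ from the same ready state, with the same Gaussian and uniform random variables. They agree until a proposal falls in a rim or the second chain accepts a proposal outside the boxes. We bound both events during one stage of an on-schedule path, which has at most $tg^2$ steps.

The rims of the ten boxes in Step 0 have total volume at most $g^Ct^{-2}$ in stage coordinates, and $q_n(0)\le g^C$. All other rims lie in far sets. The probability of proposing a point in a rim during the stage is therefore negligible.

By Lemmas 1 and 2, throughout the stage,

$$n=t^{1+o(1)},\qquad |X_n|\le t^{-\alpha/2+o(1)},\qquad \text{every eigenvalue of }S_n\text{ is }t^{-\alpha+o(1)}.\tag{15}$$

A proposal thus has norm at most $t^{-\alpha/4}$, except with probability $\exp(-t^c)$. In that region $\varphi\le\exp(-t^{\alpha/4})$, while $f(X_n)\ge t^{-C}$. The probability of accepting a point outside the boxes during the stage is also negligible.

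Proposition 1 therefore holds for $f$, with the chain always in cores. The process $(n,X_n,M_n,S_n)$ is Markov, so we can apply the proposition at the successive ready times. All stages from $k$ onward stay on schedule with probability at least

$$1-\sum_{j\ge k}C/U_j\ge1-2C/U_k.$$

On this event, (15) holds in every stage, which is collapse. ∎

### A.6 Proof of Theorem 1

Take $\varphi=0$ in (10), and normalize $f$ to a probability density $\pi$.

**Step 1: regularity.** By Lemma 1, $\pi$ has compact support. It is smooth away from $0$, because the boxes accumulate only there.

Let $d\ge3$. Each function $f_0\beta_B$ of stage $k$ is bounded by $t_k^{-c}$ and has Lipschitz constant at most $t_k^C$. Its Hölder seminorm of order $c/(c+C)$ is therefore at most $1$. These functions are nonnegative and have disjoint supports. Their sum equals their supremum, so it is Hölder continuous.

**Step 2: reaching a ready state.** Work in stage $k=k_0$, and suppose first that $S_1=D_k$. By Lemma 1(2), the core of $H$ has $\pi$-probability tending to $1$ as $k_0\to\infty$. Assume that $M_1=X_1$ lies in that core.

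Consider times up to $Ut$. While the chain stays in $H$, and also at a step that enters $P$, we have $|\tilde v_n|+|\tilde M_n|=O(r)$. Hence $I\preceq\tilde A_n\preceq2I$. As in A.5, the probability of a proposal in the rim of $H$ or $P$ is negligible.

The exposure up to time $t/g$ is $\lesssim g^{-2}$. Since $f\le f_0$, Lemma 1(2) shows that the chain leaves $H$ by that time with probability $\lesssim g^{13\gamma-2}$. Afterwards the proposal's standard deviations are $\lesssim g^{1/2}$, so all boxes after $Q$ are far. The weight of $Q$ is negligible.

The computation in Step 7 of A.4 now applies to the move from $H$ into the core of $P$. Except with probability $C/U$, it occurs during $[t/U,Ut]$. The resulting state is $k$-ready.

**Step 3: conclusion.** By Lemma 4, the probability of collapse tends to $1$ as $k_0\to\infty$. Fix $k_0$ so that it is at least $1-\delta$.

For a general $S_1$, push $\pi$ forward by a linear map $L$ with $LD_{k_0}L^\top=S_1$. This preserves the regularity of the target, the origin and Definition 1. Affine equivariance finishes the proof. ∎

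### A.7 Proof of Theorem 2

**Step 1: the target.** Choose a function $\varphi$ that is smooth and positive on $\mathcal B\setminus\{0\}$, equals $\exp(-1/|x|)$ near $0$, and equals $\pi_0$ near the boundary of $\mathcal B$ and outside it. Set $\varphi(0)=0$. We can also arrange that $\int_{\mathcal B}\varphi<\int_{\mathcal B}\pi_0$.

Take $k_0$ so large that the boxes lie well inside $\mathcal B$ and the function (10) has total mass below $1$. Add to $\varphi$ a smooth nonnegative bump inside $\mathcal B$, away from the boxes and the origin, to make the mass exactly $1$. Call the result $\pi$. Property 1 follows from Lemma 1. The construction does not depend on $(\lambda_n)$, $(\omega_n)$ or the initial state.

**Step 2: reaching a ready state.** Fix the sequences and the initial state, and let $k$ be large. Put $\tau=\lceil t\rceil$. Consider a path for which $\tilde X_2,\dots,\tilde X_{\tau-1}$ cycle through the $2d$ points $\pm\sqrt d\,e_i$, $1\le i\le d$, and $X_\tau$ is the center of $P$. For large $k$, all these points lie inside $\mathcal B$.

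By Lemma 1(1), $\|D_k^{-1}\|\to0$. Hence $\tilde A_1\to0$ and $|\tilde M_1|^2=o(t)$. Along this path $|\tilde M_n|\le(|\tilde M_1|+C)/n$. Thus $\tilde M_\tau$ is negligible, and $t^{-1}\sum_n|\tilde M_n|^2\to0$. By (1) and Cauchy–Schwarz,

$$\tilde A_\tau=\frac1t\sum_{n=2}^\tau\omega_n\tilde X_n\tilde X_n^\top+o(1),\qquad\text{so}\qquad\tfrac13I\preceq\tilde A_\tau\preceq2I.$$

This path ends in a $k$-ready state, and so does every sufficiently close path.

Every proposal has a positive density on $\mathbb R^d$, and $\pi>0$ on $\mathcal B\setminus\{0\}$. The algorithm therefore follows this open set of paths with positive probability. The same holds for the version in Remark 1, because almost every such path has a nonsingular sample covariance after $d+1$ points.

For large $k$, Lemma 4 gives conditional probability at least $1/2$ of collapse from the ready state. ∎
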